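# Coupled Submodular Optimization over $k$ Matroids: Ratio $k/4$ with a Power-Saving Error Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Williams couple task allocation under $m_1$ matroids with deployment under $m_2$ matroids and prove the approximation ratio $(m_1+1)(m_2+1)$. With $k=\max\{m_1,m_2\}$, we obtain $k/4+O(k^{54/55})$ for arbitrary matroids and non-decreasing submodular set functions. For partition matroids, a deterministic algorithm attains $k/4+\sqrt k+O(\log k)$, and $k/4+\frac12\ln k+O(1)$ when the utilities are modular. These bounds are new even without coupling. The best earlier ratios were $k/2+o(k)$ for submodular utilities and $k/4+O(k/\log k)$ for modular ones. The leading constant $1/4$ is known to be optimal.

## I. Introduction

A robot team is often planned in two phases. Tasks are assigned first, and the assignment changes the value of the monitoring deployments that follow. Liu and Williams [1] model this dependence by two submodular problems with $m_1$ and $m_2$ matroid constraints. Their nested greedy method comes within a factor $(m_1+1)(m_2+1)$ of the optimum, or $(m_1+1)m_2$ if the deployment utility is modular. Each phase is a special case of the coupled problem, so a new guarantee should also be compared with the literature on a single phase with $k$ matroids.

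For submodular objectives, the greedy ratio $k+1$ [2] was lowered to $k+\delta$ in [3], to $0.819k+O(\sqrt k)$ in [4], and to $k/2+o(k)$ in [5]. For partition matroids, [6] gives $(k+3)/2+\delta$. For $k$-set packing, local search gives $(k+1)/2+\delta$ with weights [7] and $(k+1)/3+\delta$ without them [8].

The closest work is by Hajiaghayi and Mittal [9] and concerns modular objectives. They obtain $k/4+O(k/\log k)$ for $k$ matroids, and $k/4+O(\sqrt k)$ for unweighted set packing. They also rule out the ratio $k/(4+\delta)$ for large $k$, unconditionally in the oracle model and under $\mathrm{NP}\not\subseteq\mathrm{BPP}$ for partition matroids.

Several ideas below come from [9]:

- committing to small groups whose neighborhoods overlap, with the constant $1/4$ arising from the AM–GM inequality;
- rounding local distributions with a penalized quadratic potential, inside a round-or-cut scheme;
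- contracting the dependent part of a denser random sample.

Our first algorithm replaces the quadratic potential by one of Caro–Wei type [10], chosen through a differential equation as in Shearer [11]. Our second uses square roots of weights, as in weighted Motzkin–Straus programs [12]. Its main new step is a random rescaling under which single neighborhoods suffice, with polynomially small error.

*Contributions:*

1. We prove the ratio $k/4+O(k^{54/55})$ for arbitrary matroids and submodular utilities. This improves [9] even for unit weights.
2. We prove $k/4+\sqrt k+O(\log k)$ for partition matroids.
3. We reduce the error to $\frac12\ln k+O(1)$ for partition matroids and modular utilities. The same bound holds for weighted $k$-set packing.

The algorithms are polynomial for fixed $k$, but much slower than that of [1]. We do not treat the sequence-function case of [1].

*Organization:* Section II states the problems and the tools. Section III separates the phases and relates matroids to conflict graphs. Section IV proves the main theorem. Section V compares some of the bounds numerically, and Section VI concludes.

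## II. Preliminaries and Problem Formulation

### A. Submodular Function Optimization

We write $x(X)=\sum_{e\in X}x_e$ and $F(X\mid S)=F(X\cup S)-F(S)$. A matroid $M_i$ has rank function $r_i$ and closure $\operatorname{span}_i$. Functions and general matroids are given by oracles, and partition matroids by their parts and capacities. In a multiset union $\sqcup$, repeated occurrences are parallel elements. In a graph, $N(e)$ is the neighborhood of $e$ including $e$, and $N(P)=\bigcup_{e\in P}N(e)$.

We use three standard results.

- **(T1) Online gradient descent** [13]. Let $\mathcal X\subseteq[0,1]^n$ be closed and convex. Suppose each proposal $x_t$ is answered by a vector $\gamma_t$ of norm at most $G$. Projected gradient steps ensure $\sum_{t\le t_0}\gamma_t\cdot(x_t-x^\star)=O(G\sqrt{nt_0})$ for all $x^\star\in\mathcal X$.
- **(T2) Ellipsoid method** [14, Ch. 6]. Given a dimension and a bound on encoding length, the method proposes polynomially many points. If each is answered by a violated linear inequality within that bound, the answers form an infeasible system.
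- **(T3) Mecke's formula** [15, Thm. 4.1]. A Poisson process $W$ of intensity $\Lambda$ satisfies $\mathbb E\sum_{Q\in W}\psi(Q,W-Q)=\sum_Q\Lambda(Q)\,\mathbb E\psi(Q,W)$ for every $\psi\ge0$.

Irrational quantities are evaluated to polynomially many bits, and we suppress the resulting negligible errors.

### B. Problem Formulation

**Problem 1** ([1]). Let $\mathcal I_1$ and $\mathcal I_2$ be intersections of $m_1$ matroids on $E$ and $m_2$ matroids on $V$, respectively. Maximize
$$g(A)+\max_{a\in A}s(a,B)\qquad\text{subject to } A\in\mathcal I_1,\ B\in\mathcal I_2 .$$
Here $g$ and every $s(a,\cdot)$ are normalized, non-decreasing and submodular. An empty maximum is zero.

**Problem 2.** Maximize a normalized, non-decreasing, submodular function $F$ over the common independent sets of $M_1,\dots,M_k$ on a ground set $U$.

An algorithm has *ratio* $\rho\ge1$ if its value is at least $\mathrm{OPT}/\rho$.

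## III. Structure of the Coupled Problem

### A. Separating the Two Phases

**Theorem 1.** A ratio $\rho$ for Problem 2 with $k=\max\{m_1,m_2\}$ gives the ratio $\rho$ for Problem 1, using $2|E|$ calls. The reduction preserves modular utilities and partition matroids.

*Proof.* For each feasible singleton $\{a\}$, contract $a$, maximize $g(\cdot\mid\{a\})$, and add $a$ to obtain $A_a$. Separately, maximize $s(a,\cdot)$ to obtain $B_a$. Return the best pair.

If $a$ attains the maximum for an optimal pair $(A^\star,B^\star)$, then $g(A_a)\ge g(A^\star)/\rho$ and $s(a,B_a)\ge s(a,B^\star)/\rho$. ∎

### B. Weighted Copies

We now consider Problem 2, with loops removed and $\mathrm{OPT}>0$. Fix $\delta\in(0,1/2)$. Scale $F$ so that its largest singleton value is $w_{\max}=\lceil1/\delta\rceil|U|$. Replace each element by parallel copies of weights $1,\dots,w_{\max}$, and evaluate $F$ on the underlying elements.

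As in [4], order an optimal set and consider its successive marginal values. Choose the copies whose weights are these values rounded down, omitting zeros. The resulting feasible set $S^\star$, of weight $\omega=w(S^\star)$, satisfies
$$F(X)\ge w(X)\ \ (X\subseteq S^\star),\qquad \omega\ge(1-\delta)\mathrm{OPT},\qquad w_{\max}\le\mathrm{OPT}\le2\omega. \tag{1}$$
From now on $U$ is the set of copies, $n=|U|$, and $x^\star$ is the indicator vector of $S^\star$.

On multisets, define
$$\nu_i(X)=|X|-r_i(X)\quad(1\le i\le k),\qquad \nu_0(X)=\max_{Y\subseteq X}\big(w(Y)-F(Y)\big).$$
These functions are non-decreasing and supermodular, and they vanish on $S^\star$. For $\nu_0$, supermodularity follows by taking the union and intersection of two maximizers.

Let $\nu$ be any of them, and let $\hat Q$ be ordered. For $Q\subseteq\hat Q$, supermodularity gives $\nu(Q\mid X)\le\sum_{e\in Q}\nu(e\mid X\sqcup\hat Q_{<e})$. Hence, if a measure $\mu$ on subsets of $\hat Q$ gives every element mass at most $t$, then
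$$\sum_Q\mu(Q)\,\nu(Q\mid X)\le t\,\nu(\hat Q\mid X). \tag{2}$$

### C. Conflict Graphs

For partition matroids, give each part as many slots as its capacity. A vertex is an element together with one slot of its part in each matroid. Two vertices are adjacent if they share a slot or an underlying element. Feasible sets are exactly the projections of independent sets of this graph. An independent subset of $N(e)$ has at most $k+1$ vertices, and at most $k$ if all capacities are one.

General matroids have no such exact graph, so we approximate one. Fix $\varepsilon\in(0,1)$ and a vector
$$x\ge0,\qquad x(X)\le r_i(X)\ \text{ for all } i,X,\qquad w\cdot x=\omega. \tag{3}$$
A *level* is a number $\tau\in\{1,2,4,\dots\}$ with $\tau\le w_{\max}$. Let $X^\tau=\{e\in X:w_e\ge\tau\}$, and let $\tau(e)$ be the largest level not exceeding $w_e$.

A *background* is a family $\mathcal B=(B_{i\tau})$ of subsets of $U$ with $B_{i\tau}\supseteq B_{i\tau'}$ whenever $\tau\le\tau'$. Put
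$$\|\mathcal B\|=\sum_{i,\tau}\tau|B_{i\tau}|,\qquad K_i(e)=\{q\in U^{\tau(e)}:e\in\operatorname{span}_i(B_{i\tau(e)}+q)\}.$$

Call $e$ *$i$-crowded* if $e\in\operatorname{span}_i(B_{i\tau(e)})$ or $x(K_i(e))>2$. The conflict graph has as vertices the set $U_{\mathcal B}$ of elements crowded for no $i$. It joins $e$ and $q$ if $q\in K_i(e)$ or $e\in K_i(q)$ for some $i$. Let
$$N'(c)=\{e\in N(c):w_e\le w_c/\varepsilon^3\}.$$

**Lemma 1.**

(a) $\sum_i\sum_{e\text{ is }i\text{-crowded}}w_ex_e\le4\|\mathcal B\|$.

(b) $x(N(e))\le2k$ for every $e\in U_{\mathcal B}$.

(c) Some $S^\circ\subseteq S^\star$ satisfies $w(S^\star\setminus S^\circ)\le2\|\mathcal B\|/\varepsilon^3$ and $|S^\circ\cap N'(c)|\le k$ for every $c\in U_{\mathcal B}$.

*Proof.* (a) Consider $U^\tau$ in $M_i/B_{i\tau}$, counting contracted elements as loops. Let $X$ consist of the loops and the parallel classes of $x$-mass above 2. Then $x(X)\le r_i(X)\le|B_{i\tau}|+x(X)/2$. Every $i$-crowded element of level $\tau$ lies in $X$ and has weight below $2\tau$.

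(b) Let $N_i(e)$ be the neighbors arising from $M_i$. By the exchange property, every $q\in N_i(e)$ satisfies
$$\operatorname{span}_i(B_{i\tau}+q)=\operatorname{span}_i(B_{i\tau}+e)\quad\text{for }\tau\le\min\{\tau(e),\tau(q)\}. \tag{4}$$
If $q$ has the lowest level in $N_i(e)$, it follows that $N_i(e)\subseteq K_i(q)$. Thus $x(N_i(e))\le2$.

(c) Order $S^\star$ by decreasing weight. Let $\tau^-(e)$ be the smallest level above $\varepsilon^3w_e/2$. Delete $e$ if, for some $i$, it is spanned by its predecessors together with $B_{i\tau^-(e)}$. Each pair $(i,\tau)$ causes at most $|B_{i\tau}|$ deletions, each of weight below $2\tau/\varepsilon^3$.

Suppose $q$ precedes $e$ and both lie in $N_i(c)\cap N'(c)$. Then $\tau^-(e)$ is at most the levels of $e$, $q$ and $c$. By (4), $e$ is deleted. ∎

The next lemma will bound dependencies that the graph misses.

**Lemma 2.** Suppose the ground set of a matroid of nullity $\nu$ consists of a set $X$ and further disjoint parts. Keep each part independently with probability $t$. The probability that $X$ and the kept parts contain a circuit meeting at least two parts is at most $t^2\nu^2$.

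*Proof.* Fix the complement of a basis in the contraction by $X$. It has at most $\nu$ elements. Any such circuit stays dependent in the contraction, so it meets this complement, say in part $Q$. Likewise, it meets a fixed complement of a basis in the contraction by $X\cup Q$. Thus one of at most $\nu^2$ fixed pairs of distinct parts must be kept. ∎

## IV. Algorithm Analysis

**Theorem 2 (Performance and complexity).** Let $k=\max\{m_1,m_2\}\ge2$. Problem 1 admits the following ratios in time polynomial for each fixed $k$. The implied constants are absolute.

1. For partition matroids, deterministically:
   - $k/4+\frac12\ln k+O(1)$ if the utilities are modular;
   - $k/4+\sqrt k+O(\log k)$ if they are submodular.
2. For arbitrary matroids and submodular utilities, $k/4+O(k^{54/55})$ with probability at least $2/3$.

By Theorem 1, it suffices to treat Problem 2. Its success probability can be amplified by repetition.

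### A. Partition Matroids

We work in any graph in which independent subsets of each $N(e)$ have size at most $k$. Replacing $k$ by $k+1$ covers Section III-C. If $F$ is modular, we skip the weighted copies, take $w=F$, and discard zero weights.

For $d\ge0$, define $\beta(d)\in(0,1]$ and $\phi(d)$ by
$$d=2(1/\beta-1+\ln\beta),\qquad \phi=2\beta-\beta^2 .$$
The function $\beta$ decreases, and differentiation gives $\phi'=-\beta^2$. Hence $\phi$ is decreasing and convex. Writing $r=1/\beta$, we have $r=d/2+1+\ln r$ and $1/\phi=r^2/(2r-1)$. Therefore, for $d\ge1$,
$$\beta(d)\le2/d,\qquad 1/\phi(d)=d/4+\tfrac12\ln d+O(1). \tag{5}$$

Let $\mathcal X=\{x\in[0,1]^U:x(N(e))\le k\text{ for all }e\}$. This polytope contains $x^\star$.

**Algorithm 1.** *Input:* $x\in\mathcal X$ and an offset $d_0\in[0,2\sqrt k]$.

Start with $S=\emptyset$ and $R=U$. While $R\ne\emptyset$:

1. For $e\in R$, put $d_e=d_0+x(N(e)\cap R)$, $\beta_e=\beta(d_e)$ and $\lambda_e=x_ew_e\beta_e^2$. Put $\lambda=0$ outside $R$.
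2. Let $e$ be heaviest in $R$. If $F(e\mid S)<\delta w_e$, set $P=\emptyset$ and $X=\{e\}$, and go to step 5.
3. Define $\sigma_j$ as the minimum of $\lambda(N(P))/F(P\mid S)$ over independent $P\subseteq R$ with $|P|\le k^j$ and $F(P\mid S)>0$.
4. Take the first $j\ge0$ with $\sigma_j\le\beta(d_0+k)/2$ or $\sigma_j\le(1+\delta)\sigma_{j+1}$. Let $P$ attain $\sigma_j$, and set $X=N(P)\cap R$.
5. Add $P$ to $S$ and remove $X$ from $R$.

*Proof of Theorem 2, part 1.*

*1) Complexity of a run.* The set $S$ remains independent, and there are at most $n$ iterations. In step 3, the heaviest element shows that $\sigma_0\le k/\delta$. Until step 4 stops, $\sigma_j$ falls by a factor $1+\delta$ at each increment. Thus $j=O(\delta^{-1}\log(k/\delta))$, and enumeration is polynomial for fixed $k$ and $\delta$.

*2) One iteration.* Let $\Delta$ be the decrease of the potential $\sum_{e\in R}x_ew_e\phi(d_e)$. Let $Q=S^\star\cap X$ and $\bar\alpha=2\beta(d_0)/(1-\delta)$. We find $\alpha\in[0,\bar\alpha]$ and coefficients $c_e$, computable without knowing $S^\star$, such that
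$$\Delta\le(1+\delta)F(P\mid S)+\sum_{e\in X}c_e(x_e-x^\star_e)+\alpha\big(w(Q)-F(Q\mid S)\big). \tag{6}$$

Removing $X$ lowers the degrees of the remaining vertices. Convexity of $\phi$ gives
$$\Delta\le\sum_{e\in X}x_e\big(w_e\phi(d_e)-\lambda(N(e)\setminus X)\big). \tag{7}$$

If step 2 applies, take $c_e=2\beta(d_0)w_e$ and $\alpha=\bar\alpha$. Then $\Delta\le c_ex_e$ and $c_ex^\star_e\le\alpha(w(Q)-F(Q\mid S))$.

If $\sigma_j\le\beta(d_0+k)/2$, then $\Delta\le2\lambda(X)/\beta(d_0+k)\le F(P\mid S)$. Take $c_e=\alpha=0$.

Otherwise, set
$$\sigma=\sigma_{j+1},\qquad\alpha=\min\{\sigma,2\beta(d_0)\},\qquad c_e=\alpha w_e-\lambda(N(e)\setminus X).$$
The set $Q$ is independent and $|Q|\le k|P|\le k^{j+1}$. By the definition of $\sigma$,
$$\alpha F(Q\mid S)\le\lambda(N(Q))\le\lambda(X)+\sum_{e\in Q}\lambda(N(e)\setminus X).$$
Thus $c(Q)\le\lambda(X)+\alpha(w(Q)-F(Q\mid S))$. Since $\phi+\beta^2=2\beta$, inequality (7) yields
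$$\Delta\le\sum_{e\in X}x_ew_e(2\beta_e-\alpha)+\sum_{e\in X}c_e(x_e-x^\star_e)+\alpha\big(w(Q)-F(Q\mid S)\big).$$
We have $2\beta_e-\alpha\le\beta_e^2/\sigma$. This is AM–GM when $\alpha=\sigma$, and otherwise the left side is nonpositive. The first sum is therefore at most $\lambda(X)/\sigma\le(1+\delta)F(P\mid S)$, which proves (6).

*3) One run.* Let $S$ now be the final set. Let $Q^+$ be the union of the disjoint sets $Q$ for which the last term of (6) is positive. By submodularity and (1), these terms sum to at most
$$\bar\alpha\big(w(Q^+)-F(Q^+\mid S)\big)\le\bar\alpha F(S).$$
The potential falls from at least $\phi(d_0+k)\,w\cdot x$ to zero. With $\gamma=c-\phi(d_0+k)w$, we obtain
$$\phi(d_0+k)\,\omega\le(1+\delta+\bar\alpha)F(S)+\gamma\cdot(x-x^\star). \tag{8}$$
If $F=w$, the last term of (6) vanishes, so $\bar\alpha$ can be omitted from (8).

*4) Choosing $x$.* Apply (T1) on $\mathcal X$, answering each proposal with its vector $\gamma$. Since $|\gamma_e|=O(k\omega)$, one of polynomially many runs has $\gamma\cdot(x-x^\star)\le\delta\phi(d_0+k)\omega$. Up to a factor $1+O(\delta)$, the best run therefore has ratio
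$$\frac1{\phi(k)}\quad\text{(modular, $d_0=0$)},\qquad \frac{1+2\beta(d_0)}{\phi(d_0+k)}\quad\text{(submodular)}. \tag{9}$$
Take $\delta=1/(3k)$, and $d_0=2\sqrt k$ in the second case. The claims follow from (5). ∎

**Remark 1.** The proof uses only the bound on independent sets in neighborhoods. Hence (9) also holds for $k$-set packing and for independent sets in $K_{1,k+1}$-free graphs.

### B. General Matroids

We may assume that $k$ is large, since greedy [2] covers bounded $k$. Set $\delta=\varepsilon=1/\lfloor k^{1/55}\rfloor$ and
$$\ell=\varepsilon k,\quad D=\frac4\varepsilon,\quad p=\frac{12}{\varepsilon^3k},\quad u=pD,\quad h=2pk,\quad T=\varepsilon^{-15},\quad J=\varepsilon^{-9}.$$
Then $u=O(\varepsilon^{-4}/k)$, $h=O(\varepsilon^{-3})$, $p\le1/T$ and $uT^3\le1$. We try all polynomially many integer values of $\omega$, so assume it is known.

We will select a heavy set using the conflict graph and then delete its remaining dependencies. If many deletions are needed, the graph grows substantially in the next round. This cannot happen in most rounds.

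*The relaxation.* Fix $x$ satisfying (3) and a background $\mathcal B$. Round $x$ up to multiples of $1/n$ to obtain $\bar x$. By Lemma 1(b), $\bar x(N(e))\le3k$.

We seek a vector $z$ on $U_{\mathcal B}$ and, for each $c\in U_{\mathcal B}$, a distribution $\pi_c$ on subsets of $N'(c)$ of size at most $k$. They must satisfy
$$0\le z\le x,\qquad\sum_{e\in U_{\mathcal B}}w_e(x_e-z_e)\le\frac{2\|\mathcal B\|}{\varepsilon^3},\qquad\Pr_{Q\sim\pi_c}[e\in Q]=z_e\quad(e\in N'(c)). \tag{10}$$

Each $c$ has a *star source*, the measure $\bar x_c\pi_c/\ell$. It also has a *single source*, which puts mass $z_c/\varepsilon$ on $\{c\}$. Their sum over all $c$ is a measure $\mu$ that gives each element $e$ mass at most $Dz_e$.

*The pool.* Draw *raw blocks* from a Poisson process of intensity $T\mu$, remembering their sources. Mark each one *active* with probability $1/T$. Give every occurrence of an element an independent uniform label in $[0,1]$.

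The *block* of a raw block consists of its occurrences with label at most $p$. Discard blocks larger than $h$. Let $W$ be the multiset union of the remaining blocks, and $W_0$ that of the active ones. Let $C_{i\tau}$ be the union of those restricted blocks $Q^\tau$ that meet an $M_i$-circuit of $W^\tau$.

Call $(z,\pi)$ *admissible* if it satisfies (10) and, for all $i\ge1$ and all $\tau$,
$$\begin{aligned}\sum_Q\mu(Q)\,\mathbb E\nu_i(Q^\tau\mid X)&\le D(\mathbb E|X|+u^2)\quad\text{for }X=W^\tau\text{ and }X=C_{i\tau},\\ \sum_Q\mu(Q)\,\mathbb E\nu_0(Q\mid W)&\le D(\mathbb Ew(W)+u^2).\end{aligned} \tag{11}$$

**Lemma 3.** In polynomial time, with inverse-polynomial error probability, we can find an admissible pair or a *cut*: a linear inequality satisfied by $x^\star$ and violated by $x$. The cut has polynomial encoding length, independently of that of $x$.

*Proof.* Freeze the graph, $\mathcal B$ and $\bar x$. For any fixed multiset $X$, consider
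$$\sum_Q\mu(Q)\nu_i(Q^\tau\mid X)\le D|X|,\qquad\sum_Q\mu(Q)\nu_0(Q\mid X)\le Dw(X). \tag{12}$$
Conditions (10) and (12) are linear in $(x,z,\pi)$.

They have a common solution with $x=x^\star$. Let $z$ indicate $S^\circ\cap U_{\mathcal B}$, and concentrate $\pi_c$ on $S^\circ\cap N'(c)$. Lemma 1(c) gives (10). Inequality (2) gives (12), because $\nu_i(S^\star\mid X)\le|X|$ and $\nu_0(S^\star\mid X)\le w(X)$.

For the given $x$, apply (T2) to $(z,\pi)$. At each proposal, check (10), draw polynomially many pools, and average the instances of (12) corresponding to each inequality in (11). Return a violated average if there is one, and otherwise accept. The sampled quantities have polynomial variance. By Chebyshev's inequality, an accepted pair satisfies (11) except with the stated probability.

If no pair is accepted, the collected inequalities are infeasible for this $x$. A basic Farkas certificate eliminates $(z,\pi)$ and gives the cut. Its encoding length is bounded as claimed because $\bar x$ was rounded. ∎

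**Lemma 4.** Given (10), we can select $S\subseteq W_0$ such that elements selected from different blocks are nonadjacent and
$$\mathbb Ew(S)\ge4\,w\cdot z/k-O(\varepsilon\omega/k).$$

*Proof.* We first allow selection from oversized blocks. By a Chernoff bound, removing them afterwards costs at most $u\omega e^{-\Omega(h)}=O(\varepsilon\omega/k)$ in expectation. We ignore elements with $z_e<\varepsilon/n$, which lowers $w\cdot z$ by at most $2\varepsilon\omega$.

*1) The potential.* Put $v_e=\sqrt{w_e}$ and
$$H_{eq}=\mathbf 1[q\in N(e)]+\mathbf 1[q=e]\,\ell/z_e,\qquad\Phi(y)=2v\cdot y-y^\top Hy\quad(y\ge0).$$
Start from $y_e=v_ez_e/k$. Consider $\sum_e\sum_{q\in N(e)}z_ez_qv_ev_q$. Pairs whose weights differ by a factor at most $\varepsilon^{-3}$ contribute at most $k\,w\cdot z$, by AM–GM and $z(N'(e))\le k$. The other pairs contribute at most $4\varepsilon k\,w\cdot z$, by Lemma 1(b). Initially, therefore,
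$$\Phi\ge(1-5\varepsilon)\,w\cdot z/k. \tag{13}$$

Let $R$ be the support of $y$. It will only shrink. Before each step, use coordinate ascent on $R$ to reach $Hy=v$ on the remaining support.

For any inverse-polynomial $\eta$, accuracy $\eta$ takes polynomial time, because each update shrinks $R$ or gains at least $\eta^2/H_{ee}$. Performing the step below with $v$ replaced by $Hy$ then introduces an error of $\eta\,\mathrm{poly}(n)$. There are at most $n$ steps, so we choose $\eta$ small and assume equality.

In particular, $y(N(e))\le v_e$ and $y_e\le z_ev_e/\ell$ for $e\in R$. Define
$$\mathcal L(\xi)=\tfrac12\sum_e\sum_{q\in N(e)}y_ey_q(\xi_e-\xi_q)^2 .$$
If $y'_e=y_e\xi_e$, then
$$\Phi(y)-\Phi(y')=(y-y')^\top H(y-y')=\sum_ey_ev_e(1-\xi_e)^2-\mathcal L(\xi). \tag{14}$$
Thus setting one coordinate $y_c$ to zero costs at most $y_cv_c\le z_cw_c/\ell$.

Let $\sigma>0$ be the largest number such that
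$$\mathcal L(\xi)\ge\sum_ey_e(\sigma w_e-\varepsilon/\sigma)\xi_e^2 \tag{15}$$
whenever $\xi$ is supported on $N(c)\cap R$ for some $c\in R$. We construct a step that selects a set $P$ at expected cost at most $\frac{1+6\varepsilon}4\mathbb Ew(P)$.

*2) A single step.* Suppose some $c\in R$ has $y(N(c))\le\sigma w_c$. Inspect its single source. With probability at least $pz_c/(2\varepsilon)$, it has an active block $\{c\}$. In that case select $c$ and set $y$ to zero on $N(c)$. By (14) and (15), this costs at most
$$\sum_{e\in N(c)}y_e(v_e-\sigma v_e^2+\varepsilon/\sigma)\le\frac{1+4\varepsilon}{4\sigma}\,y(N(c))\le\frac{1+4\varepsilon}4w_c .$$
Otherwise set $y_c=0$. This adds at most $z_cw_c/\ell\le\varepsilon^3\mathbb Ew(P)/6$ to the expected cost.

*3) Random rescaling.* For the other case we need the following estimate. Fix $X,Q\subseteq R$, and put each $q\in Q$ into $P$ independently with probability $\theta_q\le\varepsilon$. Set $\xi=0$ on $X$. For $e\in R\setminus X$, define
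$$t_e=\sqrt{\Pr[e\notin N(P)]},\qquad\xi_e=\mathbf 1[e\notin N(P)]/t_e .$$
We claim that $y'_e=y_e\xi_e$ satisfies
$$\mathbb E[\Phi(y)-\Phi(y')]\le\sum_{e\in X}y_ev_e+\frac{1+6\varepsilon}{4\sigma}\sum_{q\in Q}\theta_q\,y(N(q)\setminus X). \tag{16}$$

Reveal the choices one at a time. The martingale difference of $\xi$ at $q$ is supported on $N(q)\cap R$. These differences are orthogonal, and $\mathcal L$ is positive semidefinite. Applying (15) to each difference gives
$$\mathbb E\mathcal L(\xi)\ge\sum_ey_e(\sigma w_e-\varepsilon/\sigma)\operatorname{Var}\xi_e .$$

Outside $X$, we have $\operatorname{Var}\xi_e=1-t_e^2$ and $\mathbb E(1-\xi_e)^2=2(1-t_e)$. Write $t_e^2=\exp(-a_e)$. The coefficient of $y_e$ in the resulting bound on (14) is
$$2v_e(1-t_e)-(\sigma v_e^2-\varepsilon/\sigma)(1-t_e^2)\le\frac1\sigma\left(\frac{1-t_e}{1+t_e}+\varepsilon a_e\right)\le\frac{1+4\varepsilon}{4\sigma}a_e .$$
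Here we maximized over $v_e$ and used $(1-t_e)/(1+t_e)=\tanh(a_e/4)\le a_e/4$. Finally, $a_e\le(1+\varepsilon)\sum_{q\in Q\cap N(e)}\theta_q$, which proves (16).

*4) A star step.* Suppose $y(N(e))>\sigma w_e$ for every $e\in R$. Then $v_e<1/\sigma$ throughout $R$.

By maximality of $\sigma$, some nonzero vector $\psi$ supported on a set $X=N(c)\cap R$, with $c\in R$, attains equality in (15). Taking absolute values and scaling, assume $\psi\ge0$ and $\sum_ey_e\psi_e=1$. The first-order condition is
$$\sum_{q\in N(e)}y_q(\psi_e-\psi_q)=(\sigma w_e-\varepsilon/\sigma)\psi_e\qquad(e\in X). \tag{17}$$

Since $y(N(e))>\sigma w_e$, this implies $\psi_e\le\sigma/\varepsilon$. Hence $v_c\ge y(X)\ge\varepsilon/\sigma>\varepsilon v_e$ for all $e\in R$, and so $X\subseteq N'(c)$. Multiply (17) by $y_e$ and sum over $X$. The terms inside $X$ cancel, leaving
$$\sum_{e\in X}y_e\psi_e\,y(N(e)\setminus X)=\sigma\sum_{e\in X}y_e\psi_ew_e-\varepsilon/\sigma. \tag{18}$$

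Put $\theta_e=12y_e\psi_e/(\varepsilon z_e)$, which is at most $12/(\varepsilon^2\ell)=p$. Inspect the star source of $c$. With probability at least $z_c/(2\ell)$, it has an active raw block. Take the first such block $\hat Q$, which has law $\pi_c$. Select each $e\in\hat Q\cap X$ whose label is at most $\theta_e$, and rescale as in part 3 with $Q=\hat Q\cap X$.

Conditional on the block existing, each $e\in X$ is selected with probability $12y_e\psi_e/\varepsilon$. Also, $\sum_{e\in X}y_ev_e\le v_c/\sigma\le\sigma^{-2}$. By (16) and (18), the conditional expected cost is at most
$$\frac{1+6\varepsilon}4\,\mathbb E[w(P)\mid\text{the block exists}]-2\sigma^{-2}.$$
If no block exists, set $y_c=0$. This costs at most $z_c\sigma^{-2}/\ell$, which the negative term pays for in expectation.

*5) Summation.* Every step removes $c$ from $R$, so each source is inspected at most once and its randomness is fresh. Every step also removes $N(P)$, so later selections are not adjacent to $P$. At the end $\Phi=0$. Summing the costs and using (13) proves the lemma. ∎

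**Algorithm 2.** *Input:* $x$ satisfying (3).

Start with an empty background and perform $J$ rounds:

1. Apply Lemma 3. If it gives a cut, return the cut and stop.
2. Draw the pool and select $S$ by Lemma 4.
3. Simultaneously delete every $e\in S$ that lies in a circuit of some $M_i$ inside $S^{\tau(e)}$. Record the remainder $S'$.
4. Add $C_{i\tau}$ to $B_{i\tau'}$ for every $i$ and all $\tau'\le\tau$, obtaining the next background $\mathcal B'$.

Each $S'$ is feasible, because a lowest-level member of any circuit is deleted. We measure the growth of the graph by
$$\Gamma(\mathcal B)=\sum_i\sum_{e\in U}w_ex_e\min\{2,x(K_i(e))\}.$$
This quantity never decreases and lies in $[0,2k\omega]$.

**Lemma 5.** In a round with an admissible pair, $\mathbb E\|\mathcal B'\|\le\|\mathcal B\|+O(\varepsilon^{14}\omega)$ and
$$\mathbb E[w(S)-F(S')]\le O(\varepsilon\omega/k)+4u\,\mathbb E\|\mathcal B'\|+u^2\,\mathbb E[\Gamma(\mathcal B')-\Gamma(\mathcal B)].$$

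*Proof.* In parts 1–3, fix $i$ and $\tau$, restrict all blocks to $U^\tau$, and write $M,\nu,W,C$ without indices. Put $n_\tau=x(U^\tau)+1$. By (1) and (3), $\sum_\tau\tau n_\tau=O(\omega)$.

The set $W\setminus C$ is independent in $M/C$. Removing a block outside $C$ does not change $C$. Let $L$ be the union of the active blocks outside $C$.

*1) Size of the contraction.* We have $\mathbb E|W|\le Tun_\tau$, so (11) gives
$$p\sum_{\hat Q}\mu(\hat Q)\,\mathbb E\nu(\hat Q\mid W)=O(Tu^2n_\tau). \tag{19}$$
A block $Q$ meets a circuit exactly when $\nu(Q\mid W-Q)>0$. By (T3), (2) and (19), $\mathbb E|C|=O(hT^2u^2n_\tau)$.

Step 4 increases $\|\mathcal B\|$ by at most $2\sum_{i,\tau}\tau|C_{i\tau}|$. Its expectation is $O(khT^2u^2\omega)=O(\varepsilon^{14}\omega)$, proving the first claim. Using (11) again,
$$p\sum_{\hat Q}\mu(\hat Q)\,\mathbb E\nu(\hat Q\mid C)=O(hT^2u^3n_\tau). \tag{20}$$

*2) Bad blocks.* Let $Q$ be the block of an additional raw block $\hat Q$, independent of $W$. Call $Q$ *bad* if it is not discarded and $Q\sqcup L$ contains a circuit of $M/C$ that

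- (i) lies inside $Q$,
- (ii) meets at least two blocks of $L$, or
- (iii) has at least two elements in $Q$.

Condition on $\hat Q$ and $W$, but not on the activity marks. Let $I\subseteq\hat Q$ be the complement of a basis of $\hat Q$ in $M/C$. The event $Q\cap I\ne\emptyset$ includes (i) and has probability at most $p\,\nu(\hat Q\mid C)$.

The nullity of $Q\sqcup(W\setminus C)$ in $M/C$ is $\nu(Q\mid W)$, which is at most $h$ when $Q$ is not discarded. By Lemma 2 and (2), event (ii) has probability at most $hp\,\nu(\hat Q\mid W)/T^2$.

In the remaining case, $Q\subseteq\hat Q\setminus I$ and the circuit meets exactly one block $Q'$ of $L$. Let $\nu_{Q'}\le h$ be the nullity of $(\hat Q\setminus I)\sqcup Q'$ in $M/C$. Supermodularity gives $\sum_{Q'}\nu_{Q'}\le\nu(\hat Q\mid W)$, where the sum is over blocks outside $C$. Apply Lemma 2 with the elements of $\hat Q\setminus I$ as parts. This case has probability at most
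$$\sum_{Q'}p^2\nu_{Q'}^2/T\le hp^2\nu(\hat Q\mid W)/T.$$

Using (19), (20), $p\le1/T$ and $uT^3\le1$, we conclude that
$$\kappa:=\sum_{\hat Q}\mu(\hat Q)\Pr[Q\text{ is bad}]=O(hu^2n_\tau/T). \tag{21}$$

*3) Deleted elements.* An element $e$ deleted for $(i,\tau)$ has level $\tau$. It lies in a circuit $Z\subseteq W_0$ containing no neighbor of $e$ from another block. We count all occurrences with this property, whether selected or not.

By (T3), we may treat the block $Q$ of $e$ as an addition to an independent pool $W$. There is a circuit $Z'$ of $M/C$ with $e\in Z'\subseteq Z\setminus C$. Bad blocks contribute at most $h\kappa$ occurrences in expectation. For any other block, $Z'\cap Q=\{e\}$, and $Z'-e$ is a nonempty subset of one block $Q'$ of $L$.

*Part a: $|Z'|\ge3$.* The unique circuit in $(W\setminus C)+e$ meets $Q'$, so $e\notin\operatorname{span}(W-Q')$. Active occurrences of $e$ have intensity at most $uz_e$. Applying (T3) to $Q'$ bounds the expected count by
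$$\sum_{\hat Q'}\mu(\hat Q')\sum_euz_e\Pr\big[e\notin\operatorname{span}W\text{ and }\mathcal E(e,Q')\big].$$
Here $\mathcal E(e,Q')$ says that $Q'$ is not discarded and that $Q'+e$ contains a circuit of $M/C$ through $e$ of size at least three.

Active singleton blocks $\{e\}$ have intensity at least $uz_e/4$. Adding one with $e\notin\operatorname{span}W$ leaves $C$ unchanged and places $e$ in $L$. By (T3) in reverse, the inner sum is at most four times the expected number of singleton blocks $\{e\}$ of $L$ satisfying $\mathcal E(e,Q')$.

If this number is positive, $Q'$ is bad by (iii). The number is at most $h$, because these singletons are independent in $M/C$ and spanned there by $Q'$. Part a therefore contributes at most $4h\kappa$.

*Part b: $Z'=\{e,q\}$.* Let $K^+=\{q'\in U^\tau:e\in\operatorname{span}((B_{i\tau}\cup C)+q')\}$. Since $q$ is not adjacent to $e$, we have $q\in K^+\setminus K_i(e)$. The set $K^+$ depends on the pool only through $C$. Applying (T3) to $Q'$, the probability of this case for a given $e$ is at most
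$$\Pr[x(K^+)>2]+u\,\mathbb E\big[x(K^+\setminus K_i(e))\,\mathbf 1[x(K^+)\le2]\big].$$

The set $K_i(e)$ for $\mathcal B'$ contains $K^+$. Thus the first event makes $e$ $i$-crowded for $\mathcal B'$. The quantity in the expectation is at most the increase of $\min\{2,x(K_i(e))\}$. Multiply by $uw_ex_e$ and sum over $i$ and $e$. With Lemma 1(a), this gives the last two terms of the lemma.

By (21), bad blocks and Part a contribute total expected weight
$$\sum_{i,\tau}2\tau\cdot O(h^2u^2n_\tau/T)=O(kh^2u^2\omega/T)=O(\varepsilon\omega/k).$$

*4) The objective.* By definition, $F(S')\ge w(S')-\nu_0(W_0)$. Supermodularity bounds $\nu_0(W_0)$ by the sum of $\nu_0(Q\mid W-Q)$ over active blocks. By (T3), (2) and (11), its expectation is $O(Tu^2\omega)=O(\varepsilon\omega/k)$. ∎

*Proof of Theorem 2, part 2.* Consider one run of Algorithm 2, and let $Y_j=F(S')$ in round $j$. For the analysis, once a cut is returned or Lemma 3 errs, freeze the background and set this and all later $Y_j$ to $\mathrm{OPT}$.

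Lemma 5 gives $\mathbb E\|\mathcal B\|=O(J\varepsilon^{14}\omega)=O(\varepsilon^5\omega)$ in every round. Lemma 1(a) and (10) give $w\cdot z\ge\omega-6\|\mathcal B\|/\varepsilon^3$. The increments of $\Gamma$ telescope. By Lemmas 4 and 5, the average $\bar Y$ of the $Y_j$ therefore satisfies
$$\mathbb E\bar Y\ge\frac{4\omega}k-O\!\left(\frac{\varepsilon\omega}k+u\varepsilon^5\omega+\frac{ku^2\omega}J\right)=(4-O(\varepsilon))\frac\omega k .$$

Since $0\le\bar Y\le2\omega$, we have $\bar Y\ge\mathbb E\bar Y-\varepsilon\omega/k$ with probability at least $\varepsilon/(2k)$. Make the total error probability of Lemma 3 at most $\varepsilon/(4k)$. With probability at least $\varepsilon/(4k)$, a run then returns a cut or records a feasible set of value at least $(4-O(\varepsilon))\omega/k$.

Now apply (T2) to $x$. The constraints (3) can be separated by submodular minimization [14]. At each proposal satisfying them, repeat Algorithm 2 polynomially many times. Answer with a cut if one appears, and otherwise stop.

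All answers are satisfied by $x^\star$, so the process must stop at some proposal. With high probability, a set of the stated value is recorded there. By (1), the best recorded set has ratio $k/4+O(\varepsilon k)=k/4+O(k^{54/55})$. ∎

## V. Numerical Comparison

Table I evaluates worst-case guarantees for modular utilities and $m_1=m_2=k$ partition matroids of unit capacities. The results of [7] and [8] are transferred through Theorem 1. Arbitrarily small additive terms are omitted. The bounds of [9] are stated asymptotically and are not tabulated.

**Table I. Guaranteed ratios (smaller is better)**

| $k$ | Nested greedy [1] | Weighted [7] | Unit weights only [8] | Weighted, $1/\phi(k)$ |
|---|---|---|---|---|
| 10 | 110 | 5.5 | 3.67 | 4.32 |
| 30 | 930 | 15.5 | 10.34 | 9.73 |
| 100 | 10100 | 50.5 | 33.67 | 27.76 |

## VI. Conclusions and Future Work

The coupled problem of [1] can be approximated with the optimal leading term $k/4$. The error has a power saving for arbitrary matroids, and it is logarithmic for modular utilities under partition matroids. We have not optimized the exponent $54/55$, and we prove no lower bound on any of the error terms. It remains open whether a logarithmic error is possible for submodular utilities or general matroids, and whether these guarantees can be reached in practical running time.
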